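\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\Query}{\textsc{Query}}
\newcommand{\Draw}{\textsc{Draw}}

\title{\bf\Large Entries of functions of sparse Toeplitz matrices:\\ sampling algorithms for one level, quantum universality for two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T$ be an $n\times n$ Toeplitz matrix with $m$ nonzero diagonals and bandwidth $\beta$, and let $p$ be a polynomial of degree $k$ that is bounded by one on a simple convex set containing the range of the symbol. If $k\beta\le n$, we show that a Monte Carlo method estimates any entry of $p(T)$ to absolute accuracy $\varepsilon$ with a number of arithmetic operations that is polynomial in $m$, $k$, $\log\beta$ and $1/\varepsilon$. Without any restriction on the bandwidth, we obtain a bound that is quasi-polynomial in $k$ and $\log n$. The same holds for entries of $T^{-1}$, with a condition parameter in place of $k$. For two-level Toeplitz matrices the situation is different: estimating an entry of $\exp(-\ii tT)$ to constant accuracy is PromiseBQP-complete, even for real symmetric $T$ with a sparse scalar symbol and $10t\beta\le n$.
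\end{abstract}

\section{Introduction}
Functions of Toeplitz matrices arise in translation-invariant models with boundaries, such as discretized evolution equations, Markov chains with batch arrivals and quantum walks; see \cite{BMR,HMS,KL}, and \cite{Higham} for matrix functions in general. For $f$ analytic on and inside a contour $\Gamma$ around the spectrum of $T$,
\[
f(T)=\frac1{2\pi\ii}\int_\Gamma f(\lambda)(\lambda\Id-T)^{-1}\,\mathrm d\lambda ,
\]
and in computations $f$ is usually replaced by a polynomial $p$ of some degree $k$.

Hamadi, Mahdavi-Amiri and Schweitzer \cite{HMS} studied the case in which $T\in\mathbb C^{n\times n}$ has only $m$ nonzero diagonals, which may be far apart. They showed that $p(T)$ is determined by one submatrix of order $\mathcal O(m^{3k})$, independently of $n$. Such a matrix $T$ is described by $m$ coefficients and $m$ offsets of $\mathcal O(\log n)$ bits. It is therefore natural to ask whether an entry of $p(T)$ can be approximated at a cost polynomial in $k$ and in the length of this description.

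The methods that we know of do not achieve this. Following the nonzero pattern of $T^k$ may involve $\binom{m+k}{k}$ diagonals. Methods based on the FFT, on displacement structure or on quasi-Toeplitz arithmetic \cite{BMR,CGSXZ,KL} have a worst-case cost at least linear in the bandwidth $\beta$. Sublinear methods \cite{LX,MuS} concern low-rank approximation or special analytic kernels. Sampling of walks \cite{MS,Stahlke} has a variance that can grow exponentially with $k$. For general sparse Hermitian matrices, exponentially many queries are in fact necessary \cite{MS}, and entry estimation is complete for quantum polynomial time \cite{JW,Cifuentes}. Toeplitz matrices have themselves been proposed as a source of exponential quantum speedups \cite{MW,Wan1,Wan2}; see also \cite{Gutierrez}.

Here, we show that the cost depends decisively on the number of Toeplitz levels. Let $|p|\le1$ on a simple convex set containing the range of the symbol, and let $\varepsilon$ be the absolute accuracy. If $k\beta\le n$, which is the case for any fixed diagonal pattern once $n$ is large, then
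\[
\mathcal O\big(\varepsilon^{-2}(m+k)\,k^4\log^7(2k\beta)\big)
\]
arithmetic operations suffice (Theorem~\ref{thm:poly}). For arbitrary $\beta$, we obtain the bound
\[
m\,\varepsilon^{-2}(Q\log n)^{\mathcal O(\log Q)},\qquad Q=1+k+\log(1/\varepsilon),
\]
and an analogous one for entries of $T^{-1}$ (Theorem~\ref{thm:quasi}). Thus the exponent drops from order $k$ to a constant in the first case, and to order $\log Q$ in the second. For two-level Toeplitz matrices, in contrast, entries of the exponential encode arbitrary quantum computations, already when $k\beta\le n$ (Theorem~\ref{thm:hard}).

Unlike the algorithm of \cite{HMS}, ours are randomized, return single entries and have a cost proportional to $\varepsilon^{-2}$. A cost polynomial in $\log(1/\varepsilon)$ and the other parameters cannot be expected, because the high-accuracy problem is \#P-hard (Remark~\ref{rem:sharp}).

\subsection{Outline}
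Section~\ref{sec2} reduces polynomials to inverses. The polynomial-time algorithm is derived in Section~\ref{sec3}, and arbitrary diagonal patterns are treated in Section~\ref{sec4}. Section~\ref{sec5} deals with two-level matrices, and Section~\ref{sec6} lists what remains open.

\subsection{Notation}\label{sec:notation}
Indices start at zero. For a function $a(z)=\sum_r a_rz^r$ on the unit circle $\mathbb T$, we write $T_n(a)=[a_{i-j}]_{i,j=0}^{n-1}$, where $2\le n\le\infty$. The \emph{symbol} $a$ of our input matrix has $m$ nonzero coefficients, all with $|r|\le\beta$, where $1\le\beta<n$. We abbreviate $a(e^{\ii\theta})$ by $a(\theta)$. The spectral norm is denoted by $\|\cdot\|$, and $\|a\|_\infty=\max_{\mathbb T}|a|$.

In Sections~\ref{sec2}--\ref{sec4}, the \emph{cost} of an algorithm is its expected number of operations. Exact complex arithmetic, comparisons, $\exp$, $\log$, operations on indices and uniform random numbers each count as one operation. To \emph{estimate} a number to accuracy $\varepsilon\in(0,1)$ means to achieve an absolute error of at most $\varepsilon$ with probability at least $2/3$.

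Our \emph{standing assumption} on $p$ is that
\begin{equation}\label{eq:standing}
\deg p\le k,\qquad k\geq 1,\qquad a(\mathbb T)\subseteq K,\qquad \max_K|p|\le1,
\end{equation}
where $K$ is a given compact convex set with more than one point, and that $p$ can be evaluated in $\mathcal O(k)$ operations. The set $K$ is \emph{simple} in the following sense. Its diameter and perimeter are known, and for $\delta>0$ we can draw a uniform point on the boundary of its $\delta$-neighborhood, together with the outer normal, in $\mathcal O(1)$ operations. Segments, disks and rectangles are examples.

\section{Basic material -- from polynomials to inverses}\label{sec2}
The numerical range of $T=T_n(a)$ lies in $K$. By the theorem of Crouzeix and Palencia \cite{CP}, we have $\|f(T)-p(T)\|\le(1+\sqrt2)\max_K|f-p|$ for $f$ analytic near $K$. Results on polynomials therefore carry over to such functions. We next write $p(T)$ as an average of inverses of Toeplitz matrices whose symbols satisfy
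\begin{equation}\label{eq:sector}
\re b\ge\eta>0,\qquad |b|\le1\qquad\text{on }\mathbb T .
\end{equation}
For such symbols, $\re\, x^*T_n(b)x\ge\eta\|x\|^2$, so that $\|T_n(b)^{-1}\|\le1/\eta$.

\begin{lemma}\label{lem:contour}
Assume \eqref{eq:standing}. In $\mathcal O(m+k)$ operations, one can generate a random number $\gamma$ with $|\gamma|\le2$ and a random symbol $b$ such that
\[
p(T_n(a))=\E\big[\gamma\,T_n(b)^{-1}\big]\qquad\text{for all } n\le\infty .
\]
The symbol $b$ is an affine function of $a$ and satisfies \eqref{eq:sector} with $\eta=1/(8k^2)$.
\end{lemma}
\begin{proof}
By scaling, we may assume that $K$ has diameter one. Each point of $K$ then lies on a segment in $K$ of length at least $1/2$. Markov's inequality on this segment gives $\max_K|p'|\le4k^2\max_K|p|$, and hence $\max_K|p^{(l)}|\le(4k^2)^l$. By Taylor's formula, $|p|\le e$ on the boundary $\Gamma$ of the $2\eta$-neighborhood of $K$. Its length is $|\Gamma|\le\pi+4\pi\eta\le3\pi/2$.

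Draw $\lambda$ uniformly on $\Gamma$, let $\nu$ be the outer unit normal at $\lambda$, and put $b=\bar\nu(\lambda-a)/2$. Convexity gives \eqref{eq:sector}. Since $\mathrm d\lambda=\ii\nu|\mathrm d\lambda|$ and $(\lambda\Id-T_n(a))^{-1}=\frac{\bar\nu}2T_n(b)^{-1}$, the Cauchy integral yields the assertion with $\gamma=|\Gamma|p(\lambda)/(4\pi)$.
\end{proof}

\section{A polynomial-time algorithm for $k\beta\le n$}\label{sec3}
The entry $[T^s]_{ij}$ is a weighted sum over walks of $s$ steps from $j$ to $i$. When $k\beta\le n$, no such walk with $s\le k$ can feel both ends of the index range.

\begin{lemma}\label{lem:ends}
Let $k\beta\le n\le\infty$ and $\deg p\le k$. Each entry of $p(T_n(a))$ is a signed sum of at most three entries of $p(T_\infty(a))$ and $p(T_\infty(\tilde a))$, where $\tilde a(z)=a(1/z)$. Their positions $(i,j)$ can be chosen with $\min(i,j)\le k\beta$.
\end{lemma}
\begin{proof}
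Let $n<\infty$, and consider walks in $\mathbb Z$ with at most $k$ steps, a step $r$ having weight $a_r$. None of them visits both a negative integer and an integer $\ge n$. The sum over the walks that stay in $\{0,\dots,n-1\}$ is therefore the sum over those that stay $\ge0$, plus the sum over those that stay $\le n-1$, minus the sum over all walks. Thus
\[
[p(T_n(a))]_{ij}=[p(T_\infty(a))]_{ij}+[p(T_\infty(\tilde a))]_{n-1-i,\,n-1-j}-(p\circ a)_{i-j}.
\]
If $\min(i,j)\ge k\beta$, no walk becomes negative, and so $[p(T_\infty(a))]_{ij}=(p\circ a)_{i-j}$. This shows that the last term is also a semi-infinite entry. It also allows us to lower both indices of any semi-infinite entry until $\min(i,j)\le k\beta$.
\end{proof}

\subsection{A weighted bound for the Wiener--Hopf factors}
Let $b$ be a Laurent polynomial with offsets $|r|\le\beta$ that satisfies \eqref{eq:sector}. The principal logarithm $g=\log b$ is analytic near $\mathbb T$. Write $g=g_++g_-$, where $g_+$ contains the Fourier modes $r\ge0$ and $g_-$ the modes $r<0$, and put $b_\pm=\exp(g_\pm)$. The Wiener--Hopf formula \cite[Chapter~1]{BG} states that $T_\infty(b)^{-1}=T_\infty(b_+^{-1})T_\infty(b_-^{-1})$, where the first factor is lower and the second upper triangular. Expressing their entries as Fourier coefficients gives
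\begin{equation}\label{eq:WH}
[T_\infty(b)^{-1}]_{ij}=\int_{-\pi}^{\pi}\!\int_{-\pi}^{\pi}
\frac{e^{\ii(j\phi-i\theta)}D(\theta-\phi)}{b_+(\theta)\,b_-(\phi)}\,\frac{\mathrm d\theta}{2\pi}\frac{\mathrm d\phi}{2\pi},
\qquad D(t)=\sum_{l=0}^{\min(i,j)}e^{\ii lt}.
\end{equation}

We have no useful pointwise bound for the integrand. It is, however, small in mean square when $\theta-\phi$ is distributed according to a Poisson kernel
\[
\mathcal P_R(t)=\frac{1-R^2}{(1-R)^2+4R\sin^2(t/2)},\qquad0\le R<1 .
\]
All densities are taken with respect to $\mathrm dt/(2\pi)$ on $[-\pi,\pi]$. The argument is the classical one behind the Helson--Szeg\H{o} condition \cite{HS}.

\begin{lemma}\label{lem:weight}
Let $\phi$ be uniform, and let $t$ be independent of $\phi$ with density $\mathcal P_R$. Then
\[
\E\,|b_+(\phi+t)\,b_-(\phi)|^{-2}\le\eta^{-2}.
\]
\end{lemma}
\begin{proof}
The function $h=g_+-\overline{g_-}$ extends analytically to the closed unit disk. On $\mathbb T$, we have $e^h=b/|b_-|^2$ and $e^{-h}=\bar b/|b_+|^2$. Hence $\eta|b_-|^{-2}\le\re e^h$ and $\eta|b_+|^{-2}\le\re e^{-h}$. Let $u_\pm$ be the harmonic extension of $|b_\pm|^{-2}$. For $|\zeta|<1$, it follows that
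\[
u_+(\zeta)u_-(\zeta)\le\eta^{-2}\,\re e^{-h(\zeta)}\,\re e^{h(\zeta)}\le\eta^{-2}.
\]
Average this inequality over $|\zeta|=\sqrt R$. Since Poisson kernels are even and $\mathcal P_{\sqrt R}*\mathcal P_{\sqrt R}=\mathcal P_R$, the left-hand side becomes the required expectation.
\end{proof}

\subsection{An unbiased estimator}
Let $M=2^L$ be the smallest power of two with $M\ge\min(i,j)+1$ and $M\ge\beta/\eta$. Define
\[
\rho=\frac1{L+1}\sum_{l=0}^L\mathcal P_{1-2^{-l}},\qquad G=\log(1/\eta)+\pi/2,\qquad H=33\,G\,(L+1).
\]
If $u$ is uniform on $\mathbb T$, then the argument of $(u+R)/(1+Ru)$ has density $\mathcal P_R$. We can thus sample from $\rho$, and evaluate it, in $\mathcal O(L+1)$ operations.

Algorithm~\ref{alg} samples the integral \eqref{eq:WH} without computing $b_\pm$. It obtains the exponential of an expectation from a product with a Poisson number of factors, a standard device in Monte Carlo methods; see, e.g., \cite{BPRF}.

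\begin{algorithm}
\caption{Unbiased estimator for $[T_\infty(b)^{-1}]_{ij}$}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $\phi$ uniformly and $t$ with density $\rho$. Set $\theta=\phi+t$.
\STATE Draw a Poisson variable $\mathcal N$ with mean $H^2$, and independent $s_1,\dots,s_{\mathcal N}$ with density $\rho$.
\STATE For $l=1,\dots,\mathcal N$, set
$\displaystyle \xi_l=-g(\theta)+\frac{g(\theta)-g(\theta-s_l)-g(\phi)+g(\phi-s_l)}{(1-e^{\ii s_l})\,\rho(s_l)}$.
\STATE \textbf{return} $\displaystyle Z=e^{\ii(j\phi-i\theta)}\frac{D(t)}{\rho(t)}\prod_{l=1}^{\mathcal N}\Big(1+\frac{\xi_l}{H^2}\Big)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:unbiased}
The output of Algorithm~\ref{alg} satisfies
\[
\E Z=[T_\infty(b)^{-1}]_{ij},\qquad \E|Z|^2\le25\pi^2e\,(L+1)^2\eta^{-2}.
\]
\end{proposition}
\begin{proof}
For $|t|\le\pi$, put $\tau=\max(|t|,1/M)$ and choose $\delta=2^{-l}$, $0\le l\le L$, with $\delta\le\tau\le4\delta$. Then $\mathcal P_{1-\delta}(t)\ge\delta/(\delta^2+\tau^2)\ge1/(5\tau)$, so that
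\begin{equation}\label{eq:rho}
\rho(t)\ge\frac{\min(M,1/|t|)}{5(L+1)} .
\end{equation}
As $|D(t)|\le\min(M,\pi/|t|)$, we obtain $|D(t)|/\rho(t)\le5\pi(L+1)$.

Checking each Fourier mode separately shows that
\[
g_-(\theta)=\int_{-\pi}^\pi\frac{g(\theta)-g(\theta-s)}{1-e^{\ii s}}\,\frac{\mathrm ds}{2\pi}.
\]
We have $|g|\le G$, and Bernstein's inequality gives $|g'|=|b'/b|\le\beta/\eta\le M$. The integrand is therefore bounded by $\pi G\min(M,1/|s|)$. By \eqref{eq:rho}, $|\xi_l|\le G+10\pi G(L+1)\le H$.

Now condition on $\theta$ and $\phi$. The $\xi_l$ are independent with mean
\[
\mu=-g(\theta)+g_-(\theta)-g_-(\phi)=-g_+(\theta)-g_-(\phi).
\]
Let $\Xi$ denote the product in line~4. From $\E x^{\mathcal N}=\exp(H^2(x-1))$, we get
\[
\E\,\Xi=e^\mu=\frac1{b_+(\theta)b_-(\phi)},\qquad
\E|\Xi|^2=\exp\big(2\re\mu+H^{-2}\E|\xi_1|^2\big)\le e\,|e^\mu|^2 .
\]
Averaging over $\theta$ and $\phi$, the first identity and \eqref{eq:WH} give the mean of $Z$. The bound on $\E|Z|^2$ follows from Lemma~\ref{lem:weight}, because $\rho$ is an average of Poisson kernels.
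\end{proof}

\begin{theorem}\label{thm:poly}
Assume \eqref{eq:standing} and $k\beta\le n\le\infty$. Then any entry of $p(T_n(a))$ can be estimated to accuracy $\varepsilon$ at cost
\[
\mathcal O\big(\varepsilon^{-2}(m+k)\,k^4\log^7(2k\beta)\big).
\]
For finite $n$, the same holds for $\frac1n\operatorname{trace}p(T_n(a))$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:ends}, it suffices to treat $n=\infty$ and $\min(i,j)\le k\beta$. Generate $(\gamma,b)$ as in Lemma~\ref{lem:contour} and run Algorithm~\ref{alg}. Here $\eta=1/(8k^2)$, and both $L+1$ and $G$ are $\mathcal O(\ell)$ with $\ell=\log(2k\beta)$. By Proposition~\ref{prop:unbiased}, $\gamma Z$ is an unbiased estimator of the entry with variance $\mathcal O(k^4\ell^2)$. One sample costs $\mathcal O(k+(m+L)H^2)=\mathcal O(k+m\ell^5)$. By Chebyshev's inequality, the mean of $\mathcal O(k^4\ell^2\varepsilon^{-2})$ independent samples has the required accuracy. For the trace, choose $i=j$ uniformly at random in each sample.
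\end{proof}

\begin{remark}\label{rem:sharp}
The high-accuracy problem contains the \#P-hard problem of counting subset sums. Given positive integers $s_0,\dots,s_{k-1}$ and a target $s$, choose an integer $B>\max(s,k\max_l s_l)$ and put
\[
a(z)=\frac1{2k}\sum_{l=0}^{k-1}z^{B(k+1)^l}(1+z^{s_l}),\qquad i=s+B\sum_{l=0}^{k-1}(k+1)^l .
\]
A sum of $k$ offsets can only equal $i$ if it uses each $l$ exactly once. For $n>\max(i,k\beta)$, the entry $[T_n(a)^k]_{i0}$ is therefore $k!\,(2k)^{-k}$ times the number of subsets with sum $s$. Assumption \eqref{eq:standing} holds with $p(z)=z^k$ and the unit disk, and the accuracy $\varepsilon=(2k)^{-k}/3$ determines the count.
\end{remark}

\section{An algorithm for arbitrary diagonal patterns}\label{sec4}
When $k\beta>n$, walks can go back and forth between the two ends, and the scalar factorization is no longer sufficient. We instead use the fact that Toeplitz matrices have numerically low-rank off-diagonal blocks in the Fourier basis, which also underlies superfast solvers \cite{CGSXZ}. We turn this structure into a recursion that doubles the exponent of a matrix power at a polynomial increase in cost.

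Let $T=T_n(a)$ with $n<\infty$ and $\|a\|_\infty\le1$, and let $N=2^L$ with $2n\le N<4n$. In this section, $\theta,\phi,\omega\in\{0,\dots,N-1\}$ are indices, $\dist(\theta,\phi)$ is their cyclic distance, and $z_\theta=e^{2\pi\ii\theta/N}$. Let $F=[N^{-1/2}z_\theta^{\,j}]_{\theta,j}$ be the Fourier matrix, with columns $f_j$, and put
\[
\Lambda=\operatorname{diag}(a(z_\theta)),\qquad P=F(\Id_n\oplus0)F^*,\qquad A=P-P\Lambda^*P\Lambda P .
\]
Circulant embedding gives $P\Lambda P=F(T\oplus0)F^*$. Hence $A=F((\Id_n-T^*T)\oplus0)F^*$ is Hermitian with $\|A\|\le1$, and
\begin{equation}\label{eq:entry}
[(\Id_n-T^*T)^tT^*]_{ij}=f_i^*A^tP\Lambda^*f_j .
\end{equation}
The projector $P$ is circulant, with $P_{\theta\theta}=n/N$ and
\begin{equation}\label{eq:P}
P_{\theta\phi}=\frac{z_\phi-z_\theta^{\,n}z_\phi^{1-n}}{N(z_\phi-z_\theta)},\qquad|P_{\theta\phi}|\le\frac1{2\,\dist(\theta,\phi)}\qquad(\theta\ne\phi).
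\end{equation}
We write $\chi_I$ for the coordinate projector onto a set $I$ of indices. An \emph{arc} is a cyclic interval of indices.

\subsection{Samplers}
We represent vectors by a form of sampling-and-query access \cite{VdN,CGLLTW}. Exact entries are not available, so we work with unbiased estimates and include their randomness in the sampled object, as in pseudo-marginal methods \cite{AR}.

\begin{definition}
A \emph{$\Phi$-sampler} for $x\in\mathbb C^N$ consists of two randomized procedures. The procedure $\Query(\theta)$ returns a random number $X_\theta$ with $\E X_\theta=x_\theta$. The procedure $\Draw$ either fails or returns a pair $(\theta,\xi)$. For all $\theta$ and all measurable $\varphi\ge0$, it satisfies
\begin{equation}\label{eq:draw}
\E\big[\varphi(\xi);\ \Draw\text{ returns the index }\theta\big]=\Phi^{-1}\,\E\big[|X_\theta|^2\varphi(X_\theta)\big].
\end{equation}
The \emph{cost} of the sampler is a bound on the expected cost of any single call. Different calls use independent randomness.
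\end{definition}

Taking $\varphi=1$ shows that $\sum_\theta\E|X_\theta|^2\le\Phi$. We call a vector \emph{flat} if it is supported on an arc $J$ and has explicitly computable entries of modulus at most $|J|^{-1/2}$. Such a vector $x$ has a $1$-sampler: choose $\theta\in J$ uniformly and return $(\theta,x_\theta)$ with probability $|J||x_\theta|^2$.

\begin{lemma}\label{lem:rules}
Samplers have the following properties.
\begin{enumerate}
\item If $x$ has a $\Phi$-sampler, then $cx$ has a $\Phi'$-sampler whenever $\Phi'\ge|c|^2\Phi$ and $\Phi'>0$.
\item If $x$ has a $\Phi$-sampler, then so do $\Lambda x$, $\Lambda^*x$ and all cyclic shifts of $x$.
\item If $x^{(\lambda)}$ has a $\Phi$-sampler for each value of a random parameter $\lambda$, then so does $\E x^{(\lambda)}$.
\item If $x$ has a $\Phi$-sampler, then $Px$ has an $(L+1)^2\Phi$-sampler.
\end{enumerate}
Each new procedure makes one call to an old one. In addition, it needs $\mathcal O(L)$ operations, one entry of $\Lambda$ in part~2, and one sample of $\lambda$ in part~3.
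\end{lemma}
\begin{proof}
In part~1, multiply the returned values by $c$ and keep the output of $\Draw$ with probability $|c|^2\Phi/\Phi'$. For $\Lambda x$, multiply by $\Lambda_{\theta\theta}$ and keep the output with probability $|\Lambda_{\theta\theta}|^2$. The vector $\Lambda^*x$ is treated likewise, and shifts only relabel the indices. In part~3, both procedures first draw $\lambda$.

For part~4, write $P$ as a linear combination of the cyclic shifts by $\delta\in(-N/2,N/2]$. Divide the shifts into $L+1$ groups, namely $\delta=0$ and $2^h\le|\delta|<2^{h+1}$ for $0\le h<L$. By \eqref{eq:P}, the size of a group times its largest coefficient in modulus is at most one. Choosing a group and then a member uniformly represents $P/(L+1)$ as the expectation of a shift multiplied by a scalar of modulus at most one. Now apply parts~1--3.
\end{proof}

\begin{lemma}\label{lem:block}
Let $\mathcal I$ be a partition of the indices into dyadic intervals of equal length, and let $I\mapsto I'$ be an explicit bijection of $\mathcal I$. For each $I$, let $(u_I,v_I)$ be a random pair of vectors that have $4$-samplers. Put
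\begin{equation}\label{eq:block}
B=\sum_{I\in\mathcal I}\chi_{I'}\,\E[u_Iv_I^*]\,\chi_I .
\end{equation}
If $x$ has a $4$-sampler, then $Bx$ has a $64$-sampler. Each of its calls generates at most one pair $(u_I,v_I)$ and makes at most three calls to the given samplers.
\end{lemma}
\begin{proof}
Let $U_\theta$, $V_\omega$ and $X_\omega$ denote the results of queries to $u_I$, $v_I$ and $x$.

To answer $\Query(\theta)$, find $I$ with $\theta\in I'$, generate $(u_I,v_I)$ and call $\Draw$ for $v_I$. If it returns $(\omega,\xi)$ with $\omega\in I$, output $Y_\theta=4U_\theta X_\omega/\xi$. Otherwise output $Y_\theta=0$. Applying \eqref{eq:draw} to $v_I$, we find
\[
\E Y_\theta=\E\sum_{\omega\in I}U_\theta\overline{V_\omega}X_\omega=[Bx]_\theta
\]
and
\begin{equation}\label{eq:Y}
\E\big[|Y_\theta|^2\varphi(Y_\theta)\big]=4\sum_{\omega\in I}\E\Big[|U_\theta|^2|X_\omega|^2\,\varphi\Big(\frac{4U_\theta X_\omega}{V_\omega}\Big);\ V_\omega\ne0\Big].
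\end{equation}

For $\Draw$, we proceed in the opposite order. Draw $(\omega,\zeta)$ from $x$, find the interval $I$ containing $\omega$, and generate $(u_I,v_I)$. Then query $V_\omega$ and draw $(\theta,\upsilon)$ from $u_I$. Fail if one of the draws fails, if $V_\omega=0$ or if $\theta\notin I'$. Otherwise output $(\theta,4\upsilon\zeta/V_\omega)$. By \eqref{eq:draw} for $x$ and $u_I$, the left-hand side of \eqref{eq:draw} for this procedure is $1/16$ times the sum in \eqref{eq:Y}. This is the required identity with $\Phi=64$.
\end{proof}

The rules so far let $\Phi$ grow. To reset it, we use the following result of Huber \cite{Huber}. Let $c>1$, and suppose that a coin has an unknown probability $q$ of heads with $cq\le1/2$. Then a coin with probability exactly $cq$ can be simulated with an expected number of $\mathcal O(c)$ flips and operations.

\begin{lemma}\label{lem:reset}
If $\|x\|\le1$ and $x$ has a $\Phi$-sampler of cost $C$ with $\Phi>4$, then $x$ has a $4$-sampler of cost $\mathcal O(\Phi^2C)$.
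\end{lemma}
\begin{proof}
Let $M=\lceil\Phi\rceil$. The new $\Query(\theta)$ returns the mean $\widehat X_\theta$ of $M$ independent old queries. Then
\[
\sum_\theta\E|\widehat X_\theta|^2\le\|x\|^2+\Phi/M\le2 .
\]
Define a \emph{trial} as follows. Obtain $(\theta,\xi_1)$ from the old $\Draw$ and $\xi_2,\dots,\xi_M$ from old queries at $\theta$. Let $\widehat\xi$ be the mean of the $\xi_l$, and output $(\theta,\widehat\xi)$ with probability $|\widehat\xi|^2/(M^{-1}\sum_l|\xi_l|^2)\le1$. In all other cases the trial fails.

By \eqref{eq:draw} and the exchangeability of the $M$ queries, a trial satisfies \eqref{eq:draw} for $\widehat X_\theta$ with the constant $\Phi$. In particular, it succeeds with a probability $q\le2/\Phi$.

The new $\Draw$ uses trials to simulate a coin with probability $q\Phi/4\le1/2$. On tails, it fails. On heads, it runs fresh trials until one succeeds and returns that output. This multiplies the output law of a trial by $\Phi/4$, as required. The expected number of trials is $\mathcal O(\Phi)$ for the coin and at most $\Phi/4$ afterwards. Each trial has cost $\mathcal O(\Phi C)$, so Wald's identity gives the bound.
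\end{proof}

\subsection{Commutators with coordinate projectors}
We call a vector \emph{basic} if it is obtained from a flat vector by applying at most four matrices from $\{P,\Lambda,\Lambda^*\}$. The flat vectors used below have entries that can be evaluated in $L^{\mathcal O(1)}$ operations. Basic vectors have norm at most one. By Lemmas~\ref{lem:rules} and~\ref{lem:reset}, they have $4$-samplers of cost $mL^{\mathcal O(1)}$.

\begin{lemma}\label{lem:comm}
Let $w=80L^2$. For each arc $I$ with nonempty complement, one can generate in $L^{\mathcal O(1)}$ expected operations a random pair $(u,v)$ of basic vectors such that
\[
[A,\chi_I]:=A\chi_I-\chi_IA=w\,\E[uv^*].
\]
\end{lemma}
\begin{proof}
Group the points $\phi\in I$ by the nearer end of $I$ and by $\lfloor\log_2\dist(\phi,I^c)\rfloor$. This partitions $I$ into at most $2L$ arcs $J$ with $\dist(J,I^c)\ge|J|$. Partition $I^c$ into arcs $J'$ in the same way. Then $\dist(J,J')\ge\max(|J|,|J'|)$ for each of the at most $4L^2$ pairs.

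Fix a pair, and let $c\in\mathbb T$ correspond to the midpoint of $J$. For $\phi\in J$ and $\theta\in J'$, we have $|z_\phi-c|\le R:=\pi|J|/N$ and $|z_\theta-c|\ge4\max(|J|,|J'|)/N$. Thus
\[
\frac1{N(z_\phi-z_\theta)}=-\sum_{q\ge0}\frac{R^q}{N(z_\theta-c)^{q+1}}\Big(\frac{z_\phi-c}{R}\Big)^q,\qquad
\Big|\frac{R^q}{N(z_\theta-c)^{q+1}}\Big|\le\frac{(\pi/4)^q}{4\sqrt{|J||J'|}} .
\]
The numerator in \eqref{eq:P} consists of two terms, each a product of unimodular functions of $\theta$ and of $\phi$. Consequently,
\[
\chi_{J'}P\chi_J=\frac14\sum_{q\ge0}(\pi/4)^q\,(u_qv_q^*+\tilde u_q\tilde v_q^*)
\]
with explicit flat vectors. The coefficients in this series sum to less than $5/2$.

The commutator $[P,\chi_I]$ is $\chi_{I^c}P\chi_I$ minus its adjoint. It is therefore a combination of outer products of flat vectors with nonnegative coefficients of total less than $20L^2$. As $\Lambda$ commutes with $\chi_I$,
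\[
[A,\chi_I]=[P,\chi_I]-[P,\chi_I]\Lambda^*P\Lambda P-P\Lambda^*[P,\chi_I]\Lambda P-P\Lambda^*P\Lambda[P,\chi_I].
\]
This is a combination of outer products of basic vectors, with total coefficient less than $w$. Select each term with probability equal to its coefficient divided by $w$, and return $u=v=0$ with the remaining probability. The index $q$ has a geometric distribution, so this can be done at the stated cost.
\end{proof}

\subsection{Doubling the exponent}
\begin{proposition}\label{prop:double}
For every $h\ge0$, every basic vector $\psi$ and every $0\le t\le2^h$, the vector $A^t\psi$ has a $4$-sampler of cost $C_h\le m\,(2^{h+1}L)^{\mathcal O(h+1)}$.
\end{proposition}
\begin{proof}
For $h=0$, apply Lemmas~\ref{lem:rules} and~\ref{lem:reset} to $\psi$ and to $A\psi=P\psi-P\Lambda^*P\Lambda P\psi$. This gives $C_0=mL^{\mathcal O(1)}$, and we may assume that $C_0$ also covers the generation cost in Lemma~\ref{lem:comm}.

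Assume the assertion for $h$, and put $s=2^h$. For $s<t\le2s$, we write $A^t\psi=A^sx$, where $x=A^{t-s}\psi$ has a $4$-sampler of cost $C_h$. Let $\mathcal I_l$ be the partition into $2^l$ dyadic intervals, and let $I'$ be the other half of the dyadic parent of $I$. Then
\begin{equation}\label{eq:levels}
A^s=\sum_\theta\chi_{\{\theta\}}(A^se_\theta)e_\theta^*\chi_{\{\theta\}}+\sum_{l=1}^L\sum_{I\in\mathcal I_l}\chi_{I'}A^s\chi_I .
\end{equation}
Since $\chi_{I'}\chi_I=0$ and $A=A^*$, Lemma~\ref{lem:comm} gives
\[
\chi_{I'}A^s\chi_I=\sum_{r=0}^{s-1}\chi_{I'}A^r[A,\chi_I]A^{s-1-r}\chi_I
=sw\,\chi_{I'}\,\E\big[(A^ru)(A^{s-1-r}v)^*\big]\chi_I ,
\]
where $r$ is uniform in $\{0,\dots,s-1\}$ in the last expression. The vectors $u$, $v$ and $e_\theta$ are basic. By the induction hypothesis, $A^ru$, $A^{s-1-r}v$ and $A^se_\theta$ have $4$-samplers of cost $C_h$.

After division by $sw$, the diagonal part and each of the $L$ levels in \eqref{eq:levels} thus have the form \eqref{eq:block}. By Lemmas~\ref{lem:block} and~\ref{lem:rules}, $A^sx$ has a $\Phi$-sampler of cost $\mathcal O(C_h)$ with $\Phi=64((L+1)sw)^2=\mathcal O(s^2L^6)$. As $\|A^sx\|\le1$, Lemma~\ref{lem:reset} applies and yields
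\[
C_{h+1}=\mathcal O(2^{4h}L^{12})\,C_h .
\]
Iterating this bound completes the proof.
\end{proof}

\begin{theorem}\label{thm:quasi}
Let $T=T_n(a)$, $n<\infty$, have $m$ nonzero diagonals at arbitrary positions. In both of the following cases, any entry can be estimated to accuracy $\varepsilon$ at cost
\[
m\,\varepsilon^{-2}(Q\log n)^{\mathcal O(\log Q)} .
\]
\begin{enumerate}
\item Entries of $T^{-1}$, if $\|a\|_\infty\le1$ and $\|T^{-1}\|\le\kappa$ for a known $\kappa$. Here $Q=1+\kappa+\log(1/\varepsilon)$.
\item Entries of $p(T)$, under assumption \eqref{eq:standing}. Here $Q=1+k+\log(1/\varepsilon)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first case, let $s=\lceil\kappa^2\log(4\kappa/\varepsilon)\rceil=Q^{\mathcal O(1)}$. Then
\[
\Big\|T^{-1}-\sum_{t=0}^{s-1}(\Id-T^*T)^tT^*\Big\|=\|(\Id-T^*T)^sT^{-1}\|\le\kappa e^{-s/\kappa^2}\le\varepsilon/4 .
\]
Choose $t\in\{0,\dots,s-1\}$ and an index $\theta$ uniformly. The vector $P\Lambda^*f_j$ is basic, so Proposition~\ref{prop:double} provides a query $Y_\theta$ to $A^tP\Lambda^*f_j$ at cost $m(Q\log n)^{\mathcal O(\log Q)}$. Put $Z=sN\,\overline{[f_i]_\theta}\,Y_\theta$. By \eqref{eq:entry}, $\E Z$ is the $(i,j)$ entry of the truncated series. Moreover,
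\[
\E|Z|^2=s^2\,\E\sum_\theta|Y_\theta|^2\le4s^2 .
\]
The mean of $\mathcal O(s^2\varepsilon^{-2})$ samples therefore has the required accuracy.

In the second case, draw a new pair $(\gamma,b)$ from Lemma~\ref{lem:contour} for each sample, and form $Z$ for $T_n(b)$ with $\kappa=8k^2$. Then $\gamma Z$ has bias at most $\varepsilon/2$ and second moment at most $16s^2$, and we conclude in the same way.
\end{proof}

\begin{remark}
The first row and column of $T$ show that $\sum_r|a_r|\le\sqrt{2m}\,\|T\|$. After division by $\sum_r|a_r|$, part~1 thus applies to every invertible $T$ with $\kappa=\sqrt{2m}\,\kappa_0$, where $\kappa_0$ is a known bound on the condition number. If $m$, $\kappa_0$ and $1/\varepsilon$ are polylogarithmic in $n$, the cost is $\exp(\mathcal O((\log\log n)^2))$. In this regime, and counting arithmetic operations, a quantum algorithm cannot be exponentially faster at estimating entries of $T^{-1}$. The theorem makes no statement about preparing or measuring the solution states considered in \cite{Wan1,Wan2}.
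\end{remark}

\section{Hardness for two-level Toeplitz matrices}\label{sec5}
A two-level Toeplitz matrix has rows and columns indexed by $\{0,\dots,n-1\}^2$ and entries $[T]_{ij}=a_{i-j}$. Its bandwidth $\beta$ is the largest $\|r\|_\infty$ with $a_r\ne0$. In this section, running times refer to the Turing model.

We consider the following \emph{entry problem}. The input consists of $n$, two indices $i,j$, a positive integer $t$, and the list of nonzero coefficients with their offsets. The coefficients are rational, with $a_{-r}=a_r$ and $\sum_r|a_r|\le1$. The integer $t$ is written in unary and everything else in binary. The task is to decide whether $|[e^{-\ii tT}]_{ij}|\ge1/2$ or $|[e^{-\ii tT}]_{ij}|\le1/4$, given that one of these holds.

On $[-1,1]$, the Taylor polynomial of $e^{-\ii tx}$ of degree $k=10t$ has error at most $\sum_{s>10t}(e/10)^s<10^{-6}$. The one-level version of the problem is thus covered by Theorem~\ref{thm:poly} if $10t\beta\le n$, and by Theorem~\ref{thm:quasi} in general.

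For the reduction, we start from a circuit $U$ on $q\ge3$ qubits made of Hadamard, NOT, controlled-NOT and Toffoli gates. Distinguishing $|[U]_{00}|\ge0.9$ from $|[U]_{00}|\le0.1$ is hard for PromiseBQP, the class of promise problems solvable in quantum polynomial time. Indeed, these gates are universal \cite{Aharonov}, and one can amplify the success probability, copy the negated answer to a new qubit and undo the computation. Below, ``polynomial'' refers to the size of $U$.

\subsection{Encoding a circuit in a block Toeplitz matrix}
Let $W=2^q$. For $|d|<W$, let $S_d\in\mathbb R^{W\times W}$ map $e_\xi$ to $e_{\xi+d}$ if $0\le\xi+d<W$, and to zero otherwise. We use the two levels as stacks, in the spirit of counter machines \cite{Minsky,FJ}, together with Feynman's clock \cite{Feynman}.

\begin{lemma}\label{lem:stacks}
In polynomial time, one can construct a real symmetric matrix $H$ on $\mathbb C^B\otimes\mathbb C^W\otimes\mathbb C^W$, with $B$ polynomial, such that
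\[
\big|(e_1\otimes e_0\otimes e_0)^Te^{-\ii\pi H}(e_0\otimes e_0\otimes e_0)\big|=|[U]_{00}| .
\]
It is given as a linear combination of polynomially many terms $e_{c'}e_c^T\otimes S_{d_1}\otimes S_{d_2}$ with polynomially bounded real coefficients.
\end{lemma}
\begin{proof}
Consider four \emph{head} qubits and two counters with values in $\{0,\dots,W-1\}$. Call a real orthogonal matrix on $\mathbb C^{16}\otimes\mathbb C^W\otimes\mathbb C^W$ \emph{elementary} if it is a sum of at most three terms $M\otimes S_{d_1}\otimes S_{d_2}$ with $\|M\|\le1$. Transposes of elementary matrices are elementary, and so are real gates on the head. For $0<d<W$, two further operations on one head qubit and one counter are elementary:
\[
G_d=\Id\otimes S_d+\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes S_{d-W},\qquad
G'_d=e_0e_0^T\otimes(S_d+S_{d-W})+e_1e_1^T\otimes\Id .
\]
The first adds $d$ modulo $W$ and flips the qubit on overflow. The second adds $d$ modulo $W$ if the qubit is zero.

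Suppose that the qubit is zero and that the counter is $\xi<2^{l+1}$, where $l<q$. Apply $G_{W-2^l}$ and then $G'_{2^l}$. If $\xi\ge2^l$, the result is qubit one and counter $\xi-2^l$. Otherwise it is qubit zero and counter $\xi$. Thus the top bit of a stack of known height is moved into the head, and the inverse operation pushes it back.

Store the $q$ qubits of $U$ in the first counter. To apply a gate, pop them one by one. Keep those on which the gate acts in the first three head qubits, and push the others through the fourth onto the second stack. Then apply the gate to the head and undo the moves. In this way we obtain polynomially many elementary matrices $U_1,\dots,U_\tau$ such that $U_\tau\cdots U_1$ has the entry $[U]_{00}$ at the all-zero state.

Add a clock register $\mathbb C^{\tau+1}$ and put
\[
H=\sum_{s=1}^\tau\tfrac12\sqrt{s(\tau+1-s)}\,\big(e_se_{s-1}^T\otimes U_s+e_{s-1}e_s^T\otimes U_s^T\big).
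\]
The orthogonal matrix $\sum_se_se_s^T\otimes U_s\cdots U_1$ transforms $H$ into $J\otimes\Id$, where $J$ is the tridiagonal matrix with the same weights. This $J$ satisfies $e^{-\ii\pi J}e_0=(-\ii)^\tau e_\tau$; see \cite{CDEL}. Finally, number the $B=16(\tau+1)$ states of clock and head so that $0$ and $1$ denote the zero head with clock values $0$ and $\tau$, respectively.
\end{proof}

\subsection{Removing the blocks}
A scalar Toeplitz matrix has no internal register. We create one from vectors that are trapped by the corner of the quarter plane.

On $\ell^2(\mathbb N_0^2)$, let $Z_r$ map $e_x$ to $e_{x+r}$ if $x+r\in\mathbb N_0^2$, and to zero otherwise. Then $Z_r^T=Z_{-r}$. Writing $x_l=WX_l+\xi_l$ with $0\le\xi_l<W$ identifies the space with $\ell^2(\mathbb N_0^2)\otimes\mathbb C^W\otimes\mathbb C^W$. The operator
\[
H_0=Z_{(W,-W)}+Z_{(-W,W)}
\]
acts on the first factor only. On each antidiagonal $X_1+X_2=\ell$, it is the adjacency matrix of a path with $\ell+1$ nodes. Its eigenvalues there are $2\cos(\pi j/(\ell+2))$ for $1\le j\le\ell+1$, and the nonzero ones have modulus at least $2/(\ell+2)$. The eigenvalue zero occurs exactly when $\ell=2c$ is even, with eigenvector
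\[
\psi_c=\frac1{\sqrt{c+1}}\sum_{j=0}^c(-1)^je_{(2j,\,2c-2j)} .
\]
Hence $\mathcal V(e_c\otimes e_{\xi_1}\otimes e_{\xi_2})=\psi_c\otimes e_{\xi_1}\otimes e_{\xi_2}$ defines an isometry from $\ell^2(\mathbb N_0)\otimes\mathbb C^W\otimes\mathbb C^W$ onto $\ker H_0$.

\begin{lemma}\label{lem:corner}
Let $c_0,c_0'\ge0$, $\delta=c_0'-c_0$ and $|d_1|,|d_2|<W$. Put $r(\alpha)=(2\alpha W+d_1,\,2(\delta-\alpha)W+d_2)$ and $\alpha_0=c_0'+1$. Then
\[
\mathcal V^T\big(Z_{r(\alpha_0-1)}+2Z_{r(\alpha_0)}+Z_{r(\alpha_0+1)}\big)\mathcal V
=\frac{(-1)^{c_0'}}{\sqrt{(c_0+1)(c_0'+1)}}\;e_{c_0'}e_{c_0}^T\otimes S_{d_1}\otimes S_{d_2}.
\]
\end{lemma}
\begin{proof}
Apply $Z_{r(\alpha)}$ to $\psi_c\otimes e_{\xi_1}\otimes e_{\xi_2}$. If $\xi_l+d_l\notin\{0,\dots,W-1\}$ for some $l$, the carry makes $X_l$ odd, and the result is orthogonal to $\ker H_0$. This accounts for the factor $S_{d_1}\otimes S_{d_2}$.

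Without a carry, only the component along $\psi_{c'}$ with $c'=c+\delta$ can be nonzero, and there is none if $c'<0$. For $c'\ge0$, it equals
\[
\frac{(-1)^\alpha\nu(\alpha)}{\sqrt{(c+1)(c'+1)}},\qquad
\nu(\alpha)=\big|\{(j,j'):0\le j\le c,\ 0\le j'\le c',\ j'-j=\alpha\}\big| .
\]
The generating function of $\nu$ is a product of two geometric sums, and so
\[
\sum_\alpha\big(\nu(\alpha-1)-2\nu(\alpha)+\nu(\alpha+1)\big)u^\alpha
=-(1-u^{c'+1})(1-u^{-c-1})=u^{c'+1}+u^{-c-1}-1-u^{\delta}.
\]
Since $\alpha_0>\max(0,\delta)$, the coefficient of $u^{\alpha_0}$ is one if $c'=c_0'$ and zero otherwise. The three shifts in the statement produce this second difference with the sign $(-1)^{\alpha_0+1}=(-1)^{c_0'}$.
\end{proof}

It remains to confine the evolution to $\ker H_0$. We do this with a large multiple of $H_0$, as is customary in Hamiltonian complexity \cite{KKR}.

\begin{theorem}\label{thm:hard}
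The entry problem for two-level Toeplitz matrices is PromiseBQP-complete. This remains true under the restriction $10t\beta\le n$.
\end{theorem}
\begin{proof}
The matrix $T$ is sparse, its entries are efficiently computable, and $\|T\|\le1$. Sparse Hamiltonian simulation \cite{BACS}, followed by a measurement, therefore solves the problem in quantum polynomial time.

For hardness, take $H$ from Lemma~\ref{lem:stacks} and apply Lemma~\ref{lem:corner} to each of its terms. This gives a real linear combination $V$ of polynomially many $Z_r$, with polynomially bounded coefficients, such that $\mathcal V^TV\mathcal V=H\oplus0$. Replacing $V$ by $(V+V^T)/2$ makes it symmetric. Let $\mathcal V_B$ be the restriction of $\mathcal V$ to $c<B$. Then
\[
V\mathcal V_B=\mathcal V_BH+R,\qquad R=(\Id-\mathcal V\mathcal V^T)V\mathcal V_B .
\]
Each shift in $V$ increases $X_1+X_2$ by at most $2(B-1)+2$, and $\mathcal V\mathcal V^T$ preserves antidiagonals. The range of $R$ is thus supported on $X_1+X_2\le4B-2$, and it is orthogonal to $\ker H_0$. By the eigenvalue bound above, $R=H_0Y$ for some $Y$ with $\|Y\|\le2B\|V\|$.

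For $\Delta>0$, put $\widehat H=\Delta H_0+V$ and $\widetilde{\mathcal V}=\mathcal V_B-Y/\Delta$. Using $H_0\mathcal V_B=0$, we find
\[
\widehat H\widetilde{\mathcal V}-\widetilde{\mathcal V}H=(YH-VY)/\Delta .
\]
Since $\|H\|\le\|V\|$, Duhamel's formula gives
\[
\big\|e^{-\ii\pi\widehat H}\mathcal V_B-\mathcal V_Be^{-\ii\pi H}\big\|\le\frac{2B\|V\|\,(2+2\pi\|V\|)}{\Delta},
\]
which is at most $0.01$ for a polynomially large $\Delta$.

Take $j=(0,0)$ and $i=(0,2W)$. Then $e_j=\mathcal V_B(e_0\otimes e_0\otimes e_0)$ and $\mathcal V_B^Te_i=2^{-1/2}e_1\otimes e_0\otimes e_0$. By Lemma~\ref{lem:stacks}, the modulus of $[e^{-\ii\pi\widehat H}]_{ij}$ differs from $|[U]_{00}|/\sqrt2$ by at most $0.01$.

Write $\widehat H=\sum_r\hat h_rZ_r$ and choose a polynomially large integer $t\ge1+\pi\sum_r|\hat h_r|$. Round the nonzero numbers $\pi\hat h_r/t$ symmetrically to rationals $a_r$, with total error at most $1/(100t)$. Then $\sum_r|a_r|\le1$, and the exponential changes by at most $0.01$ in norm.

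Finally, let $T$ be the section of $\sum_ra_rZ_r$ with $n=10t\beta+2W+1$. No walk of at most $10t$ steps from $j$ reaches the truncated part of the quarter plane. The Taylor polynomials of degree $10t$ of the two exponentials therefore agree in position $(i,j)$, so that truncation adds an error below $2\cdot10^{-6}$. Altogether, $|[e^{-\ii tT}]_{ij}|$ is at least $0.6$ if $|[U]_{00}|\ge0.9$, and at most $0.1$ if $|[U]_{00}|\le0.1$. All offsets and $n$ have polynomially many bits, which completes the reduction.
\end{proof}

\section{Concluding remarks}\label{sec6}
For polynomials bounded on a simple convex set containing the range of the symbol, the exponential growth of the nonzero pattern need not be reflected in the cost of estimating an entry. For one-level Toeplitz matrices, the cost is polynomial when $k\beta\le n$ and quasi-polynomial in general. With two levels, a classical polynomial-time algorithm would simulate every quantum computation, even if it only covered the case $k\beta\le n$.

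We do not know whether the bound of Theorem~\ref{thm:quasi} can be made polynomial for all diagonal patterns. Our upper bounds assume exact arithmetic, and we have neither analyzed rounding errors nor performed numerical experiments. The exponents are large, and the recursion of Section~\ref{sec4} is meant as a complexity result. Reducing the variance of Algorithm~\ref{alg} would be a natural first step towards a practical method.

\end{document}
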